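\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{On outperforming the best expert while preserving non-discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When combining expert advice, one can preserve equalized error rates by running multiplicative weights separately on each group. This works because multiplicative weights never substantially outperforms the best expert, and the same scheme fails for algorithms that track a changing best expert. We ask: \emph{How accurate can a learner be if it has to preserve non-discrimination?} The answer depends on whether the learner knows the sizes of the groups. If it knows nothing about them, no algorithm can substantially outperform the best expert on any group. If it knows them, there is a \emph{best} non-discriminatory learner. On every instance whose best expert changes rarely, one efficient algorithm matches the error rates of every learner that discriminates no more than its experts do, on all groups simultaneously, even if that learner was designed for the instance. We also determine the price that non-discrimination adds to shifting regret, including its leading constant. With or without knowledge of the sizes, our algorithms have the optimal regret $O(\sqrt{T\log d})$ for $T$ rounds and $d$ experts, which removes the dependence of previous bounds on the number of groups.
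\end{abstract}

\section{Introduction}

A system that makes decisions about people over a long period has to cope with change. The predictor that is most accurate this year may be a poor one next year, and an online learning algorithm that notices this can be far more accurate than any single predictor \cite{HW98}. The same system may be required to serve different population groups equally well.

Blum, Gunasekar, Lykouris, and Srebro \cite{BGLS18} found that these goals are in tension. They consider predictors, or \emph{experts}, each of which has the same error rate on all groups, and ask for a learner that inherits this property of \emph{equalized error rates}. Separate copies of multiplicative weights, one per group, achieve this, since each copy performs neither much worse nor much better than the best expert. Separate copies of an algorithm with low shifting regret do not. Their results suggest that non-discrimination requires the learner to give up on outperforming the best expert, and subsequent work has looked for more algorithms that provably do so \cite{GMM21}.

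This can be a large sacrifice. Suppose that two equal groups $A$ and $B$ arrive alternately. In the first half of the rounds, two experts have losses $(0,1)$ on $A$ and $(0.1,0.9)$ on $B$. In the second half they exchange roles. Each expert has error rate $50\%$ on each group, and so does multiplicative weights. Tracking the best expert gives error rates $0\%$ and $10\%$, which are unequal. We would like to obtain $10\%$ on both groups, using an algorithm that remains non-discriminatory on all other sequences. This leads to our question:
\begin{quote}
\begin{center}
\emph{Among all learners that preserve non-discrimination, how accurate can one be, and is there a most accurate one?}
\end{center}
\end{quote}
It is not clear that a most accurate learner should exist. Learners might be incomparable because they favor different groups, or because accuracy gained early must be paid for later on some instances and not on others.

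\subsection{Our contribution}

\paragraph{Our results for unknown group sizes.} We show that, when the sizes of the groups are uncertain, the sacrifice is unavoidable for every algorithm. A learner that preserves equalized error rates for just two different size vectors cannot substantially outperform the best expert on any group during an initial constant fraction of the examples (Theorem~\ref{thm:unknown}). If the horizon is also unknown, this holds at all times. The property that previous work uses as a sufficient condition is therefore necessary.

Matching the best expert, on the other hand, is cheaper than was known. With a set $\G$ of groups, previous algorithms have regret $O(\sqrt{|\G|T\log d})$ \cite{BGLS18,GMM21}. We preserve equalized error rates with regret $O(\sqrt{T\log d})$ for any number of groups (Theorem~\ref{thm:free}). This is the optimal order even without a fairness requirement.

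\paragraph{Our results for known group sizes.} Our main result is that a most accurate learner exists once the sizes are known (Theorem~\ref{thm:best}). Call a learner robustly $\alpha$-fair if its disparity between any two groups exceeds the largest such disparity of an expert by at most $\alpha$. For every $\alpha\ge0$ we give an efficient deterministic algorithm with the following guarantees, stated here for a fixed number of groups of size $\Omega(T)$. On every sequence, it is robustly $(\alpha+\tO(1/\sqrt T))$-fair and has regret $O(\sqrt{T\log d})$. On every random instance in which each group's best expert changes at most $K$ times, its error rate \emph{on every group} exceeds that of \emph{any} robustly $\alpha$-fair rival by at most $\tO(\sqrt{(K+1)/T})$. The rival may know the instance, while our algorithm does not even know $K$. In the example above, the algorithm obtains $10\%$ on both groups. Approximate knowledge of the sizes suffices, at a proportional additive cost (Remark~\ref{rem:approx}).

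The same algorithm settles the cost of tracking the best expert on arbitrary sequences (Theorem~\ref{thm:shifting}). Apart from the usual square-root term, a switch at time $t$ costs at most $(T-n_{\min})W(t)$, where $n_{\min}$ is the smallest group size and $W(t)$ is the spread of the experts' disparities at that time. No non-discriminatory learner can improve the factor $T-n_{\min}$.

\paragraph{Our approach.} Fairness is evaluated only at the end, but it constrains the learner throughout: its running disparity must stay within the range of the experts' running disparities. Among all loss trajectories that obey these constraints, one is lowest for every group at every time. That trajectory can be followed by a learner who sees each loss vector before acting. We remove this lookahead by following the lowest trajectory of a sequence of forecasts, chosen so that real and forecast losses have nearly the same cumulative sums.

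\subsection{Related work}

The model and the notion of equalized error rates are due to Blum et al.\ \cite{BGLS18}. Their negative result on shifting regret is stated for separate copies of an algorithm, and its construction has $W(t)=\Omega(1)$. Our lower bound in Theorem~\ref{thm:shifting} is a variation on that construction. The closest subsequent work is by Guzm\'an, Mehta, and Mortazavi \cite{GMM21}. Extending results of Gofer and Mansour \cite{GM16}, they prove \emph{best-case lower bounds}, which limit how much an algorithm can outperform the best expert. They deduce a fairness gap of $O(\sqrt{\log(d)/n_{\min}})$ with regret $O(\sqrt{|\G|T\log d})$, without knowledge of the sizes or the horizon. Our algorithms use the horizon, and our gap has $\log(dT)$ in place of $\log d$.

Sleeping experts \cite{BL20} and unbiased prediction \cite{NRRX23} give low regret on many groups at once, and recent work obtains multi-group guarantees that adapt to distribution shift \cite{KGJ26}. Upper bounds on each group's regret do not equalize error rates, since some groups may do much better than their best expert. Other work treats fairness constraints under stochastic contexts \cite{CGS21,SRCV21}, or keeps a secondary loss no worse than that of the worst expert \cite{BS20}.

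Our forecasting step (Lemma~\ref{lem:forecast}) is assembled from known ideas. The saddle-point argument is the response-based approachability of Bernstein and Shimkin \cite{BS15}, which we combine with the multiplicative update of \cite{CMS07} and with time selection \cite{BM07}. The view of good forecasts as a substitute for lookahead appears in \cite{MPS14,NRRX23}. The lowest trajectory is a discrete form of Skorokhod reflection \cite{Sko61}. What we add is the identification of the constraints that fairness imposes, and the use of their least solution to obtain an optimal learner.

\section{Model}

\paragraph{Online learning with groups.} There is a set $\F$ of $d\ge2$ experts and a set $\G$ of at least two disjoint groups. In round $t=1,\dots,T$:
\begin{enumerate}
\item An example arrives and its group $g(t)\in\G$ is revealed.
\item The learner selects a distribution $p^t$ over $\F$, as a function of what it has seen so far.
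\item A loss vector $\ell^t\in[0,1]^d$ is revealed, and the learner incurs loss $p^t\cdot\ell^t$.
\end{enumerate}
Groups and losses are arbitrary. The \emph{size} $n_g\ge1$ of group $g$ is its total number of examples, and $n_{\min}=\min_g n_g$. Let $L_{f,g}(t)$ and $\hat L_g(t)$ be the cumulative losses of expert $f$ and of the learner on group $g$ in rounds $1,\dots,t$. We write
\[
x_{f,g}(t)=\frac{L_{f,g}(t)}{n_g},\qquad y_g(t)=\frac{\hat L_g(t)}{n_g},\qquad D_{g,h}(t)=\max_{f\in\F}\big(x_{f,g}(t)-x_{f,h}(t)\big).
\]
Thus $x_{f,g}(T)$ and $y_g(T)$ are error rates, and $D_{g,h}(t)$ is the largest disparity that an expert has accumulated against $g$ relative to $h$. It may be negative. At every time, $D_{g,g}=0$ and
\begin{equation}\label{eq:triangle}
D_{j,h}\le D_{j,g}+D_{g,h},\qquad \min_f x_{f,g}-\min_f x_{f,h}\le D_{g,h}.
\end{equation}

\paragraph{Fairness notions.} As in \cite[Section 4]{BGLS18} and \cite{GMM21}, expert $f$ is \emph{fair in isolation} on a sequence if $x_{f,g}(T)$ does not depend on $g$.

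\begin{definition}
Fix sizes $n=(n_g)_{g\in\G}$. A learner is \textbf{$\alpha$-fair in composition} for $n$ if $y_g(T)-y_h(T)\le\alpha$ for all $g,h$, on every sequence with these sizes on which all experts are fair in isolation. It is \textbf{robustly $\alpha$-fair} for $n$ if $y_g(T)-y_h(T)\le D_{g,h}(T)+\alpha$ for all $g,h$, on every sequence with these sizes.
\end{definition}

The first notion is that of \cite{BGLS18}. The second implies it, and remains meaningful when the experts are fair only up to sampling error. The algorithms of \cite{BGLS18,GMM21} satisfy the second notion: by \eqref{eq:triangle}, so does any learner whose error rate on each group is within $\alpha/2$ of that of the group's best expert.

\paragraph{Performance notions.} The regret against a sequence of experts $\pi=(\pi(1),\dots,\pi(T))$ is $\sum_t (p^t\cdot\ell^t-\ell^t_{\pi(t)})$. Its maximum over constant sequences is the \emph{regret}, and its maximum over sequences with at most $K$ switches is the \emph{shifting regret}.

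We also compare learners with each other. A rival designed for one fixed sequence knows the best expert of every round, so this comparison needs a limit on how often that expert changes.

\begin{definition}\label{def:instance}
An \textbf{instance} is a probability distribution over sequences with the same sizes. Let $\mu^t$ be the conditional expectation of $\ell^t$ given the previous rounds and $g(t)$. The instance has \textbf{at most $K$ changes} if one can select $\pi(t)\in\arg\min_f\mu^t_f$, as a function of the same information, so that $\pi$ almost surely switches at most $K$ times along the examples of each group.
\end{definition}

Nothing else is assumed. The losses may drift and may depend on the past, and the groups may have different best experts that change at different times.

Throughout, we use the quantities
\[
\Lambda=\ln\big(4(d+1)T^3\big),\qquad \eps_g=3\sqrt{\Lambda/n_g},\qquad \bar\eps=\sum_{g\in\G}\eps_g,\qquad R=2\sqrt{T\ln(4(d+1))}.
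\]
The notation $\tO$ hides factors logarithmic in $d$ and $T$.

\section{Impossibility results}

In this section we bound the accuracy of arbitrary non-discriminatory learners. Both arguments stop a sequence at an intermediate time and consider how the adversary could complete it.

\subsection{Unknown group sizes}

A learner that outperforms the experts must divide its gain among the groups in proportion to their sizes. If it does not know the sizes, the only gain it can divide correctly is zero.

\begin{theorem}\label{thm:unknown}
Let $n\ne n'$ be size vectors with the same total $T$, and let $\delta=\max_g n_g/n'_g-\min_g n_g/n'_g$. Suppose that a learner is $\alpha$-fair in composition for both $n$ and $n'$. Then on every sequence, at every time $t$ by which each group $h$ has had at most $\frac14\min(n_h,n'_h)$ examples,
\[
\hat L_g(t)\ge\min_{f\in\F}L_{f,g}(t)-\Big(1+\frac2\delta\Big)\alpha\, n_g\qquad\text{for all }g\in\G.
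\]
\end{theorem}

\begin{proof}
Let $t_g$ be the number of examples of group $g$ so far, and let $M_g=\max_f L_{f,g}(t)\le t_g$. We continue the sequence in two phases.
\begin{enumerate}
\item In Phase I, each group $g$ receives $t_g$ more examples, on which expert $f$ has loss $(M_g-L_{f,g}(t))/t_g$. Afterwards every expert has cumulative loss $M_g$ on $g$. Write the cumulative loss of the learner on $g$ at this point as $M_g-a_g$. During the phase it loses at most $M_g-\min_f L_{f,g}(t)$ on $g$, so
\[
a_g\ge\min_f L_{f,g}(t)-\hat L_g(t).
\]
\item In Phase II there are two worlds. In the first, each group $g$ receives $n_g-2t_g$ more examples, on which all experts have loss $(n_g/2-M_g)/(n_g-2t_g)\in[0,1]$. The second world is the same with $n'$ in place of $n$.
\end{enumerate}
In both worlds every expert has error rate $1/2$ on every group. The error rate of the learner on $g$ is $1/2-a_g/n_g$ in the first world and $1/2-a_g/n'_g$ in the second. With $b_g=a_g/n_g$ and $\rho_g=n_g/n'_g$, fairness gives
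\[
|b_g-b_h|\le\alpha\quad\text{and}\quad|\rho_gb_g-\rho_hb_h|\le\alpha\qquad\text{for all }g,h.
\]
Let $A$ and $B$ be groups with the largest and smallest $\rho_g$. Since the totals are equal, $\rho_B<1<\rho_A$. Hence
\[
\delta\, b_A=(\rho_Ab_A-\rho_Bb_B)+\rho_B(b_B-b_A)\le2\alpha,
\]
and $b_g\le b_A+\alpha\le(1+2/\delta)\alpha$ for every $g$.
\end{proof}

\begin{remark}
Suppose that a learner knows neither the sizes nor the horizon and is $C/\sqrt{n_{\min}}$-fair in composition for all sizes, as in \cite{GMM21}. Given $t$, apply the theorem with $n=(8t,4t,4t,\dots)$ and $n'=(4t,8t,4t,\dots)$. This gives $\hat L_g(t)\ge\min_fL_{f,g}(t)-10C\sqrt t$ on every sequence and at every time. Such a learner must therefore satisfy a best-case lower bound on each group.
\end{remark}

\subsection{Known group sizes}

When the sizes are known, a weaker restriction remains. Let $\Delta(t)=\max_{g,h}D_{g,h}(t)\ge0$. We say that time $t$ \emph{leaves room} if every group $g$ has at least $2\Delta(t)n_g$ examples still to come. This always holds while no group has had more than a third of its examples. If the groups arrive evenly and the experts' disparities stay small, it holds for almost the whole horizon.

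\begin{lemma}\label{lem:necessary}
Fix the sizes. On every sequence, a robustly $\alpha$-fair learner satisfies
\begin{equation}\label{eq:necessary}
y_g(t)-y_h(t)\le D_{g,h}(t)+\alpha\qquad\text{for all }g,h
\end{equation}
at every time $t$. A learner that is $\alpha$-fair in composition satisfies \eqref{eq:necessary} at every time that leaves room.
\end{lemma}

\begin{proof}
For the first statement, continue the sequence after time $t$ with zero losses.

For the second, fix $g,h$ and let $r_{f,j}=x_{f,g}(t)-x_{f,j}(t)+\Delta(t)\in[0,2\Delta(t)]$. Continue the sequence by spreading a total loss of $n_jr_{f,j}$ for expert $f$ evenly over the remaining examples of each group $j$. This is possible because $t$ leaves room. Expert $f$ ends with error rate $x_{f,g}(t)+\Delta(t)$ on every group, so it is fair in isolation. During the continuation, $y_g$ increases by exactly $\Delta(t)$, and $y_h$ increases by at most $\max_fr_{f,h}=D_{g,h}(t)+\Delta(t)$. Therefore $\alpha\ge y_g(T)-y_h(T)\ge y_g(t)-y_h(t)-D_{g,h}(t)$.
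\end{proof}

\section{Optimal non-discriminatory learners}

We now give algorithms that meet the limits of the previous section. Both are easy to describe for a learner that sees the loss vector before acting, since such a learner can incur any loss between the smallest and the largest coordinate. We first show how to simulate this ability.

\subsection{Replacing lookahead by forecasts}

Consider the following interaction. After seeing $g(t)$, a procedure outputs a distribution $p^t$ and a \emph{forecast} $m^t\in[0,1]^d$. It is then given a \emph{target} $v^t$ and the loss vector $\ell^t$. The target is \emph{legal} if $\min_fm^t_f\le v^t\le\max_fm^t_f$. The errors of the round are
\[
e^t_f=\ell^t_f-m^t_f\quad(f\in\F),\qquad e^t_0=p^t\cdot\ell^t-v^t.
\]

\begin{lemma}\label{lem:forecast}
There is an efficient deterministic procedure, which does not use the group sizes, with the following guarantees for all sequences, all legal targets, and all $i\in\F\cup\{0\}$.
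\begin{enumerate}
\item[(a)] $\big|\sum_{t=1}^Te^t_i\big|\le R$.
\item[(b)] If $S$ is the set of rounds of one group within an interval of time, then $\big|\sum_{t\in S}e^t_i\big|\le3\sqrt{|S|\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We keep a weight for each of a family of tests. A test has an index $i\in\F\cup\{0\}$, a sign $\sigma\in\{-1,1\}$, and a rate $\eta\le1/2$. Let $\lambda=\ln(4(d+1))$. For every index and sign, we create:
\begin{itemize}
\item one test that is active in all rounds, with rate $\min(1/2,\sqrt{\lambda/T})$ and initial weight $e^{-\lambda}$;
\item for each group $g$, start time $t_0\le T$, and rate $2^{-j}$ with $1\le j\le\lceil\log_2T\rceil$, one test that is active in the rounds $t\ge t_0$ with $g(t)=g$, with initial weight $e^{-\Lambda}$.
\end{itemize}
Since $|\G|\le T$, the initial weights sum to at most $1$. After round $t$, the weight $w$ of each active test is multiplied by $1+\eta\sigma e^t_i\ge1/2$.

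\paragraph{Choosing the distribution and the forecast.} In round $t$, let $a_i$ be the sum of $w\eta\sigma$ over the active tests with index $i$. Consider the zero-sum game with payoff
\[
u(p,\ell)=\sum_{f\in\F}(a_f+a_0p_f)\,\ell_f,
\]
in which the minimizer selects a distribution $p$ and the maximizer selects $\ell\in[0,1]^d$. The payoff is affine in each argument, so a saddle point exists and can be found by linear programming. We output a saddle point $(p^t,m^t)$. Then $u(p^t,\ell)\le u(q,m^t)$ for every $\ell\in[0,1]^d$ and every distribution $q$. A legal target equals $q\cdot m^t$ for some distribution $q$. The total weight therefore changes by
\[
\sum_ia_ie^t_i=u(p^t,\ell^t)-u(q,m^t)\le0.
\]

\paragraph{Bounding the errors.} It follows that every weight is always at most $1$. Consider a test with initial weight $w_0$, and let $S$ be the set of its active rounds up to any time. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
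\[
\sigma\sum_{t\in S}e^t_i\le\frac{\ln(1/w_0)}{\eta}+\eta|S|.
\]
If $T\ge4\lambda$, the tests of the first kind give (a). Otherwise (a) holds because $T\le R$. Similarly, (b) is trivial when $|S|\le4\Lambda$. Otherwise $1/T\le\sqrt{\Lambda/|S|}<1/2$, so one of the rates $2^{-j}$ lies between $\sqrt{\Lambda/|S|}$ and twice this value. The tests with this rate that start at the beginning of the interval give (b).
\end{proof}

To define an algorithm it now suffices to specify the targets; the algorithm plays the distributions $p^t$ of the lemma. We use a tilde for quantities computed with $m^t$ in place of $\ell^t$ and $v^t$ in place of $p^t\cdot\ell^t$. By part (b), at all times,
\begin{equation}\label{eq:close}
|x_{f,g}-\tx_{f,g}|\le\eps_g,\qquad|y_g-\ty_g|\le\eps_g,\qquad|D_{g,h}-\tD_{g,h}|\le\eps_g+\eps_h.
\end{equation}
Moreover,
\begin{equation}\label{eq:regret}
\text{if }\ty_g(T)\le\tx_{f,g}(T)\text{ for all }f,g,\text{ then the regret is at most }2R.
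\end{equation}
Indeed, multiplying by $n_g$ and summing over groups gives $\sum_tv^t\le\sum_tm^t_f$, and part (a) applies to both sides. The errors of the individual groups are never added up here, which is why the number of groups does not appear.

\subsection{Unknown group sizes}

We select the targets so that, on the forecasts, each group exactly matches its best expert. For $g=g(t)$, let
\[
v^t=\min_f\widetilde L_{f,g}(t)-\min_f\widetilde L_{f,g}(t-1).
\]

\begin{theorem}\label{thm:free}
This algorithm does not use the group sizes. On every sequence it has regret at most $4\sqrt{T\ln(4(d+1))}$ and satisfies $y_g(T)-y_h(T)\le D_{g,h}(T)+2(\eps_g+\eps_h)$ for all $g,h$.
\end{theorem}

\begin{proof}
Adding $m^t$ to a vector increases its smallest coordinate by an amount between $\min_fm^t_f$ and $\max_fm^t_f$, so the targets are legal. They telescope to $\ty_g(T)=\min_f\tx_{f,g}(T)$, and the regret bound follows from \eqref{eq:regret}. By \eqref{eq:close} we have $|y_g(T)-\min_fx_{f,g}(T)|\le2\eps_g$, and \eqref{eq:triangle} gives the fairness bound.
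\end{proof}

Coordination between the groups is needed for this result. Suppose that identical copies of any algorithm are run on $|\G|$ equal groups, and show each copy the same worst-case sequence. The experts are then fair in isolation, each copy has regret $\Omega(\sqrt{T/|\G|})$ by the classical lower bound \cite{CL06}, and the total regret is $\Omega(\sqrt{|\G|T})$.

\subsection{Known group sizes}

The algorithm receives the sizes and a tolerance $\alpha\ge0$. It gives the current example the smallest forecast loss, unless this would put its group further ahead of another group than Lemma~\ref{lem:necessary} permits. In that case it raises the target by the least amount needed. Formally, let $\theta_g=\alpha/2+3\eps_g$. In round $t$, for $g=g(t)$, it sets
\begin{equation}\label{eq:rule}
\ty_g(t)=\max\Big\{\ty_g(t-1)+\frac{\min_fm^t_f}{n_g},\ \ \max_{h\ne g}\big(\ty_h(t-1)-\tD_{h,g}(t)-\theta_g-\theta_h\big)\Big\}
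\end{equation}
and uses the target $v^t=n_g\big(\ty_g(t)-\ty_g(t-1)\big)$. The other coordinates of $\ty$ do not change, and $\ty(0)=0$.

\begin{theorem}\label{thm:best}
For all sizes and all $\alpha\ge0$, this algorithm has the following properties.
\begin{enumerate}
\item \textbf{Fairness.} On every sequence, $y_g(t)-y_h(t)\le D_{g,h}(t)+\alpha+5(\eps_g+\eps_h)$ for all $g,h,t$.
\item \textbf{Regret.} On every sequence, the regret is at most $4\sqrt{T\ln(4(d+1))}$, and $y_g(T)\le\min_fx_{f,g}(T)+2\eps_g$ for all $g$.
\item \textbf{Optimality.} Consider any $K\ge0$, any instance with at most $K$ changes, and any robustly $\alpha$-fair learner, whose normalized losses we denote by $y'_g(t)$. With probability at least $1-1/T$,
\[
y_g(t)\le y'_g(t)+3\eps_g+\sqrt K\,\bar\eps\qquad\text{for all groups $g$ and times $t$}.
\]
If the other learner is only $\alpha$-fair in composition, the same holds before the first time that does not leave room.
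\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first shows that, on the forecasts, $\ty$ is the lowest trajectory that respects the fairness constraints. The second transfers this comparison to the real losses.

\begin{lemma}\label{lem:least}
The targets are legal, and $c=\ty$ satisfies the following for all $g,h$ and all $t\ge1$:
\begin{align}
c_g(t)-c_g(t-1)&\ge\mathbf 1\{g(t)=g\}\cdot\min_fm^t_f/n_g,\label{eq:step}\\
c_g(t)-c_h(t)&\le\tD_{g,h}(t)+\theta_g+\theta_h.\label{eq:band}
\end{align}
Conversely, if $c(0)\ge0$ and $c$ satisfies \eqref{eq:step} and \eqref{eq:band} for all $1\le t\le\tau$, then $\ty_g(\tau)\le c_g(\tau)$ for all $g$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:step} is immediate from \eqref{eq:rule}. We prove the other statements by induction on $t$, noting that $\ty$ satisfies \eqref{eq:band} at time $0$. Let $g=g(t)$, $\underline m=\min_fm^t_f/n_g$, and $\overline m=\max_fm^t_f/n_g$. Only group $g$ receives loss in round $t$, so for $h\ne g$,
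\begin{equation}\label{eq:move}
\tD_{g,h}(t)\ge\tD_{g,h}(t-1)+\underline m,\qquad\tD_{h,g}(t)\ge\tD_{h,g}(t-1)-\overline m.
\end{equation}

\paragraph{The target is legal.} By \eqref{eq:move} and by \eqref{eq:band} at time $t-1$, for each $h\ne g$,
\[
\ty_h(t-1)-\tD_{h,g}(t)-\theta_g-\theta_h\le\ty_h(t-1)-\tD_{h,g}(t-1)-\theta_g-\theta_h+\overline m\le\ty_g(t-1)+\overline m.
\]
Hence $\underline m\le\ty_g(t)-\ty_g(t-1)\le\overline m$.

\paragraph{The constraints are maintained.} The constraints \eqref{eq:band} that do not involve $g$ are unchanged, and those that bound $\ty_h-\ty_g$ are enforced by \eqref{eq:rule}. It remains to bound $\ty_g(t)-\ty_h(t)$ for $h\ne g$. If the first term attains the maximum in \eqref{eq:rule}, the bound follows from the first inequality of \eqref{eq:move}. Otherwise the maximum is attained by some group $j\ne g$, possibly $j=h$. The constraint for the pair $(j,h)$ and the triangle inequality \eqref{eq:triangle} then give, at time $t$,
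\[
\ty_g-\ty_h=\ty_j-\ty_h-\tD_{j,g}-\theta_g-\theta_j\le\tD_{j,h}-\tD_{j,g}+\theta_h-\theta_g\le\tD_{g,h}+\theta_g+\theta_h.
\]

\paragraph{No trajectory is lower.} Suppose that $c(t-1)\ge\ty(t-1)$ in every coordinate. For $h\ne g$, inequality \eqref{eq:step} gives $c_h(t)\ge\ty_h(t-1)=\ty_h(t)$. It also shows that $c_g(t)$ is at least the first term of \eqref{eq:rule}. Finally, by \eqref{eq:band},
\[
c_g(t)\ge c_h(t)-\tD_{h,g}(t)-\theta_g-\theta_h\ge\ty_h(t-1)-\tD_{h,g}(t)-\theta_g-\theta_h
\]
for every $h\ne g$. Thus $c_g(t)\ge\ty_g(t)$.
\end{proof}

In the next lemma, the comparator follows a sequence of experts and may add extra loss $s_g$ to any group in order to stay fair.

\begin{lemma}\label{lem:compare}
Fix any sequence. Let $\pi$ be a sequence of experts that switches at most $K$ times along the examples of each group, and let $z_g(t)=\frac1{n_g}\sum_{r\le t:\,g(r)=g}\ell^r_{\pi(r)}$. Let $s_g(t)$ be nonnegative and nondecreasing in $t$, and suppose that for all $g,h$ and all $t\le\tau$,
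\begin{equation}\label{eq:comparator}
\big(z_g(t)+s_g(t)\big)-\big(z_h(t)+s_h(t)\big)\le D_{g,h}(t)+\alpha+\eps_g+\eps_h.
\end{equation}
Then $y_g(\tau)\le z_g(\tau)+s_g(\tau)+2\eps_g+\sqrt K\,\bar\eps$ for all $g$.
\end{lemma}

\begin{proof}
The forecast errors of $\pi$ can accumulate over its switches and exceed the slack $\theta_g$. We compensate by raising all groups together whenever $\pi$ switches.

Split the examples of each group $g$ into maximal consecutive blocks on which $\pi$ is constant. For such a block $S$, let $\xi_S=\frac1{n_g}\sum_{r\in S}(m^r_{\pi(r)}-\ell^r_{\pi(r)})$. A block is \emph{closed} once the first example of the group's next block has arrived. Let $C(t)$ be the sum of $|\xi_S|$ over the blocks of all groups that are closed at time $t$. Group $g$ has at most $K$ closed blocks, of total size at most $n_g$. By Lemma~\ref{lem:forecast}(b) and the Cauchy--Schwarz inequality, they contribute at most $\sqrt K\eps_g$. Hence $C(t)\le\sqrt K\,\bar\eps$.

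Let $\tilde z_g$ be defined like $z_g$ from the forecasts, and set
\[
c_g(t)=\tilde z_g(t)+s_g(t)+\Big(C(t)-\sum_{\substack{S\text{ block of }g\\ \text{closed at time }t}}\xi_S\Big).
\]
The term in parentheses starts at $0$ and never decreases, so $c(0)\ge0$ and $c$ satisfies \eqref{eq:step}. The forecast errors of the closed blocks of $g$ cancel in this expression, which leaves only the error on the arrived part of the current block. By Lemma~\ref{lem:forecast}(b),
\[
\big|c_g(t)-\big(z_g(t)+s_g(t)+C(t)\big)\big|\le\eps_g.
\]
Combining this with \eqref{eq:comparator} and \eqref{eq:close}, for $t\le\tau$,
\[
c_g(t)-c_h(t)\le D_{g,h}(t)+\alpha+2(\eps_g+\eps_h)\le\tD_{g,h}(t)+\theta_g+\theta_h.
\]
Lemma~\ref{lem:least} therefore applies, and
\[
y_g(\tau)\le\ty_g(\tau)+\eps_g\le c_g(\tau)+\eps_g\le z_g(\tau)+s_g(\tau)+C(\tau)+2\eps_g.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
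Fairness follows from \eqref{eq:band} for $\ty$ together with \eqref{eq:close}. For each expert $f$, the trajectory $c_g=\tx_{f,g}$ satisfies \eqref{eq:step} and \eqref{eq:band}. Lemma~\ref{lem:least} then gives $\ty_g(T)\le\tx_{f,g}(T)$, and the two regret bounds follow from \eqref{eq:regret} and \eqref{eq:close}.

For optimality, we show that the other learner is, up to noise, a comparator of the kind in Lemma~\ref{lem:compare}. Let $q^t$ be its distributions, and let $\mu^t$ and $\pi$ be as in Definition~\ref{def:instance}. Write $y'_g=z_g+s_g+M_g$, where
\[
s_g(t)=\frac1{n_g}\sum_{r\le t:\,g(r)=g}\big(q^r\cdot\mu^r-\mu^r_{\pi(r)}\big).
\]
Since $\pi(r)$ minimizes $\mu^r$, the function $s_g$ is nonnegative and nondecreasing. The remainder $M_g$ is a martingale that moves only in the $n_g$ rounds of group $g$. In such a round, its increment is the centered version of $(q^r\cdot\ell^r-\ell^r_{\pi(r)})/n_g$, which lies in an interval of length $2/n_g$. The maximal Azuma--Hoeffding inequality gives
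\[
\Pr\Big[\max_t|M_g(t)|>\eps_g\Big]\le2e^{-n_g\eps_g^2/2}=2e^{-9\Lambda/2}\le\frac1{T^2}.
\]
Hence, with probability at least $1-1/T$, we have $|M_g(t)|\le\eps_g$ for all $g$ and $t$. On this event, Lemma~\ref{lem:necessary} shows that $z+s=y'-M$ satisfies \eqref{eq:comparator} at all the times covered by the theorem. At any such time $\tau$, Lemma~\ref{lem:compare} gives
\[
y_g(\tau)\le y'_g(\tau)-M_g(\tau)+2\eps_g+\sqrt K\,\bar\eps\le y'_g(\tau)+3\eps_g+\sqrt K\,\bar\eps.\qedhere
\]
\end{proof}

We can now return to the example of the introduction, with $\alpha=0$. Up to $O(1/T)$, both $D_{A,B}(t)$ and $D_{B,A}(t)$ equal $0.1\min(t/T,1-t/T)$. Following the better expert in each half gives $z_A(t)=0$ and $z_B(t)=0.1\,t/T+O(1/T)$. For large $T$, condition \eqref{eq:comparator} holds with $s_B=0$ and $s_A(t)=0.1\max(0,2t/T-1)$. Both error rates of the algorithm are therefore at most $0.1+\tO(1/\sqrt T)$.

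\begin{remark}[Approximate sizes]\label{rem:approx}
Suppose that we only have estimates $\hat n_g$ with $|n_g/\hat n_g-1|\le\delta\le1$. Run the algorithm with $\hat n_g$ as normalizers, with $\eps_g=3\sqrt{2\Lambda/\hat n_g}$, and with tolerance $\alpha+4\delta$. The change of normalization moves each of $x_{f,g}$, $y_g$, and $y'_g$ by at most $\delta$. The same proofs give Theorem~\ref{thm:best} with the same overall regret and an additional $O(\delta)$ in the bounds on error rates. Thus an uncertainty much smaller than $\alpha$ is harmless, whereas Theorem~\ref{thm:unknown} takes effect when it is much larger than $\alpha$.
\end{remark}

\begin{remark}[Experts that have not been vetted]
Suppose that only a nonempty subset of the experts has been vetted for fairness, and take the maximum defining $D_{g,h}$ over this subset, both in the algorithm and in the definition of robust fairness. The triangle inequality, \eqref{eq:close}, and \eqref{eq:move} remain valid. So do the fairness guarantee, the regret bounds against vetted experts, and optimality among robustly fair learners. The algorithm then makes as much use of the remaining experts as any robustly fair learner can.
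\end{remark}

\subsection{Shifting regret}

We finally return to arbitrary sequences and to comparators that need not be fair. Define
\[
W(t)=\max_{g,h}\big(D_{g,h}(t)+D_{h,g}(t)\big).
\]
This is the largest difference between the disparities of two experts at time $t$. It vanishes whenever the experts have been fair so far.

\begin{theorem}\label{thm:shifting}
On every sequence, the regret of the algorithm of Theorem~\ref{thm:best} against any sequence of experts that switches after rounds $t_1<\dots<t_K$ is at most
\[
(T-n_{\min})\sum_{i=1}^KW(t_i)+\big(\sqrt K+2\big)\,T\bar\eps.
\]
Conversely, let $K\ge1$ and $0<w\le\frac1{2K}$, and let the sizes be multiples of $2K$. There is a sequence with two experts, both fair in isolation, and with $W(t)\le w$ for all $t$, on which every learner that is $\alpha$-fair in composition has regret at least $(T-n_{\min})(Kw-\alpha)$ against a sequence with $K$ switches.
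\end{theorem}

\begin{proof}
For the upper bound, we add loss to the comparator at each switch so that its disparities become those of its new expert. That is, we maintain that $z_g(t)+s_g(t)-x_{\pi(t),g}(t)$ does not depend on $g$, which implies \eqref{eq:comparator}. This holds with $s=0$ until the first switch. When $\pi$ switches from $f$ to $f'$ after round $t_i$, let $u_g=x_{f',g}(t_i)-x_{f,g}(t_i)$, and increase $s_g$ by $u_g-\min_hu_h$ from round $t_i+1$ on. This preserves the invariant. Since
\[
u_g-u_h=\big(x_{f',g}(t_i)-x_{f',h}(t_i)\big)+\big(x_{f,h}(t_i)-x_{f,g}(t_i)\big)\le W(t_i),
\]
each increase lies in $[0,W(t_i)]$, and for at least one group it is zero. Hence $\sum_gn_gs_g(T)\le(T-n_{\min})\sum_iW(t_i)$. Multiplying the bound of Lemma~\ref{lem:compare} by $n_g$ and summing over groups proves the upper bound.

For the lower bound, let $B$ be a smallest group. The sequence has two parts.
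\begin{enumerate}
\item The first part has $2K$ phases. In each phase, every group $g\ne B$ receives $n_g/(2K)$ examples, on which one expert has loss $2Kw$ and the other has loss $0$. The expert with positive loss follows the pattern $f_1,f_2,f_2,f_1,f_1,f_2,\dots$, which changes $K$ times.
\item In the second part the examples of $B$ arrive, and both experts have loss $Kw$ on each.
\end{enumerate}
Each expert has error rate $Kw$ on every group. The numbers $x_{f_1,g}-x_{f_2,g}$ all lie in $[0,w]$ during the first two phases, all lie in $[-w,0]$ during the next two, and so on. They are zero in the second part. With two experts, $W(t)$ is the difference between the largest and smallest of these numbers, so $W(t)\le w$.

Every learner has error rate $Kw$ on $B$. A learner that is $\alpha$-fair in composition therefore has error rate at least $Kw-\alpha$ on every other group. The sequence that follows the better expert in each phase has the same loss as the learner on $B$ and no loss elsewhere.
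\end{proof}

Consider a fixed number of groups of size $\Omega(T)$, and learners that are allowed the $\tO(1/\sqrt T)$ fairness gap that our algorithm has with $\alpha=0$. For $K$, $w$, and sizes as in the theorem, the optimal shifting regret on sequences with $W(t)\le w$ is then $(T-n_{\min})Kw\pm\tO(\sqrt{KT})$.

\section{Discussion}

Equalizing error rates sometimes requires serving a group worse than one could. Our results determine how much of this is necessary in an online setting. Without information about the sizes of the groups, the learner must forgo essentially all improvement over the best expert. With this information, it only has to keep its running disparities within the range of those of the experts. Holding a group back only when that range demands it is then best for all groups at once, so the choice among robustly fair learners involves no trade-off between groups beyond lower-order terms. Whether such deliberate losses are acceptable depends on the application, and where they are not, one-sided guarantees \cite{BL20} are more appropriate.

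Two questions remain open. First, our regret against a fixed expert does not depend on the number of groups, but the term $\sqrt K\,\bar\eps$ does, and we have not determined the best such dependence. Second, against learners that are only fair in composition, our comparison stops once too few examples remain for the adversary's correction in Lemma~\ref{lem:necessary}. From then on, the promise that the experts will end up exactly fair carries information about future losses. It would be interesting to know whether an efficient learner can use this information optimally.

\begin{thebibliography}{NRRX23}

\bibitem[BGLS18]{BGLS18}
Avrim Blum, Suriya Gunasekar, Thodoris Lykouris, and Nathan Srebro.
On preserving non-discrimination when combining expert advice.
In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, 2018. arXiv:1810.11829.

\bibitem[BL20]{BL20}
Avrim Blum and Thodoris Lykouris.
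Advancing subgroup fairness via sleeping experts.
In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2020.

\bibitem[BM07]{BM07}
Avrim Blum and Yishay Mansour.
From external to internal regret.
\emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[BS15]{BS15}
Andrey Bernstein and Nahum Shimkin.
Response-based approachability with applications to generalized no-regret problems.
\emph{Journal of Machine Learning Research}, 16, 2015. arXiv:1312.7658.

\bibitem[BS20]{BS20}
Avrim Blum and Han Shao.
Online learning with primary and secondary losses.
In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, 2020.

\bibitem[CGS21]{CGS21}
Evgenii Chzhen, Christophe Giraud, and Gilles Stoltz.
A unified approach to fair online learning via Blackwell approachability.
In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, 2021.

\bibitem[CL06]{CL06}
Nicol\`o Cesa-Bianchi and G\'abor Lugosi.
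\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[CMS07]{CMS07}
Nicol\`o Cesa-Bianchi, Yishay Mansour, and Gilles Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66, 2007.

\bibitem[GM16]{GM16}
Eyal Gofer and Yishay Mansour.
Lower bounds on individual sequence regret.
\emph{Machine Learning}, 103, 2016.

\bibitem[GMM21]{GMM21}
Crist\'obal Guzm\'an, Nishant A. Mehta, and Ali Mortazavi.
Best-case lower bounds in online learning.
In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, 2021. arXiv:2106.12688.

\bibitem[HW98]{HW98}
Mark Herbster and Manfred K. Warmuth.
Tracking the best expert.
\emph{Machine Learning}, 32, 1998.

\bibitem[KGJ26]{KGJ26}
Jivat Neet Kaur, Isaac Gibbs, and Michael I. Jordan.
Locally adaptive multi-objective learning.
arXiv:2602.14952, 2026.

\bibitem[MPS14]{MPS14}
Shie Mannor, Vianney Perchet, and Gilles Stoltz.
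Approachability in unknown games: Online learning meets multi-objective optimization.
In \emph{Conference on Learning Theory (COLT)}, 2014. arXiv:1402.2043.

\bibitem[NRRX23]{NRRX23}
Georgy Noarov, Ramya Ramalingam, Aaron Roth, and Stephan Xie.
High-dimensional prediction for sequential decision making.
arXiv:2310.17651, 2023.

\bibitem[Sko61]{Sko61}
Anatoliy V. Skorokhod.
Stochastic equations for diffusion processes in a bounded region.
\emph{Theory of Probability and Its Applications}, 6, 1961.

\bibitem[SRCV21]{SRCV21}
Yi Sun, Ivan Ramirez, Alfredo Cuesta-Infante, and Kalyan Veeramachaneni.
Towards reducing biases in combining multiple experts online.
In \emph{International Joint Conference on Artificial Intelligence (IJCAI)}, 2021.

\end{thebibliography}
\end{document}
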